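# Differentiable approximation without scaling on convex domains: a Beurling–Malliavin theorem in several variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which convex domains of $\mathbb R^d$ the linear combinations of the unscaled plane waves $g(\omega\cdot x-t)$, $|\omega|=1$, approximate every smooth function together with its derivatives. The undecided case is that of a mean-periodic activation function $g$. Let $2R$ be its mean period and $r/\pi$ the density of its spectrum. We prove that approximation fails exactly when the domain contains the closed $r$-neighbourhood of a convex set whose normal chords have length at least $2(R-r)$. In the plane, this set can be taken to be a body of constant width. If the spectrum has no density, the cases $r=0$ and $r=R$ give the best possible bounds in terms of $R$. The result extends the completeness theorem of Beurling and Malliavin to unions of concentric spheres and to convex domains of any shape.

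*Keywords:* Differentiable approximation; Plane wave; Radon transform; Mean-periodic function; Beurling–Malliavin density; Body of constant width; Neural network

## 1. Introduction

A neural network with one hidden layer and a continuous activation function $g$ can approximate every continuous function on every compact set if and only if $g$ is not a polynomial [12]. This theorem allows the argument of $g$ to be scaled. If the gain of the units is fixed, the network outputs only the sums

$$\bar f(x)=\sum_{j=1}^n a_j\,g(\omega_j\cdot x-t_j),\qquad a_j,t_j\in\mathbb R,\quad \omega_j\in\mathbf S^{d-1}. \tag{1.1}$$

We denote the space of these sums by $\Sigma(g)$, and ask for which pairs of an activation function and a domain it is dense.

Stinchcombe and White [17] and Ito [8] found classes of activation functions that need no scaling on any compact set. In [9], Ito extended the approximation to derivatives by means of the Radon transform. For square integrable $g$ he obtained a necessary and sufficient condition on the whole space. On compact sets he obtained a sufficient one, namely that the support of the Fourier transform of $g$ has an accumulation point. (This hypothesis appears in [9, Lemma 2.6(ii)]. It is omitted from [9, Theorem 4.2], which fails as stated for $g=\sin$.)

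By Schwartz's theory [16], scaling is never needed on compact sets unless $g$ is mean-periodic; see [15, Section 3]. For a mean-periodic activation function, and in particular for a periodic one, the answer depends on the domain.

On the line, the critical length of an interval is the mean period $2R$ of $g$ [10]. Beurling and Malliavin [3] computed it from the spectrum of $g$. In $\mathbb R^d$, reduction to one variable gives density on a convex domain whose width in some direction is at most $2R$. A radial counterexample gives failure when the inradius exceeds $R$. These bounds meet for centrally symmetric domains, but for a simplex they differ by a factor of order $\sqrt d$.

We show that neither the width nor the inradius is the answer in general. Call a compact convex set an *$\ell$-body* if, for every direction, it contains an inward normal segment of length $\ell$ starting at a support point for that direction. Suppose that the spectrum of $g$ has density $r/\pi$, and let $\mathbf B$ be the closed unit ball. Our main result, Theorem 4.1, is the following.

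> $\Sigma(g)$ is dense on an open convex set $\Omega$ if and only if $\Omega$ contains no set $L+r\mathbf B$ in which $L$ is a $2(R-r)$-body.

Thus two activation functions that work on the same intervals need not work on the same triangles. Theorem 4.2 gives sharp bounds for all activation functions, with no assumption on the spectrum. In the plane, $\ell$-bodies can be replaced by bodies of constant width $\ell$ (Theorem 4.3). Theorem 4.5 restates the main result as a uniqueness theorem for Fourier transforms.

The proof concerns a function that annihilates $\Sigma(g)$. To constrain its support, we magnify the logarithm of its Fourier transform along the intervals of Beurling and Malliavin. To construct such a function, we glue two plurisubharmonic weights and apply Hörmander's existence theorem.

## 2. Spectra and normal chords

Throughout, $d\ge2$ and $\hat\mu(\zeta)=\int e^{-ix\cdot\zeta}\,d\mu(x)$. The support function of a compact convex set $K$ is $H_K(y)=\max_{x\in K}x\cdot y$. In an upper bound, $o(|\zeta|)$ denotes a term that is at most $\varepsilon|\zeta|+C_\varepsilon$ for every $\varepsilon>0$.

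**Definition 2.1.** For $g\in C(\mathbb R)$, let $T(g)$ be the closed complex span of the functions $t\mapsto g(\pm t-t_0)$ under locally uniform convergence. Let $R=R(g)\in[0,\infty]$ be the infimum of the $a$ for which a nonzero measure on $[-a,a]$ annihilates $T(g)$.

If $R<\infty$, the *spectrum* of $g$ consists of the $\lambda\in\mathbb C$ with $e^{-i\lambda t}\in T(g)$. The multiplicity of $\lambda$ is the number of integers $k\ge0$ with $t^ke^{-i\lambda t}\in T(g)$. We list the nonzero points of the spectrum, with multiplicity, as $\pm\lambda_j$, where $\operatorname{Re}\lambda_j\ge0$, and set

$$J(z)=\prod_j\left(1-z^2/\lambda_j^2\right).$$

In the terminology of [9], $R=\infty$ means that $g$ is strongly discriminatory.

Let $(w_j)$ be a sequence of nonzero numbers with $\operatorname{Re}w_j\ge0$, possibly finite or empty, and put $n(t)=\#\{j:|w_j|\le t\}$. We call the sequence *admissible* if $n(t)=O(t)$ and $\sum|\operatorname{Im}(1/w_j)|<\infty$. Its *density* is $\lim n(t)/t$, if this limit exists. We write $w^*=1/\operatorname{Re}(1/w)$, omitting purely imaginary $w$.

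The *Beurling–Malliavin density* $D^*$ of the sequence is the supremum of the $D\ge0$ for which there are disjoint intervals $I_k=[s_k,s_k+h_k)$, with $0<s_k\to\infty$, such that

$$\sum_k(h_k/s_k)^2=\infty,\qquad \#\{j:w_j^*\in I_k\}\ge Dh_k. \tag{2.1}$$

The next lemma collects the classical results in one variable that we use.

**Lemma 2.2.** (i) (Schwartz [16].) *If $R<\infty$, a compactly supported measure annihilates $T(g)$ if and only if its Fourier transform vanishes on the spectrum, with multiplicities.*

(ii) (Cartwright and Levinson; see [13, Chapter V].) *Let $\Phi$ be an even entire function of exponential type exactly $a$, bounded on $\mathbb R$, with $\Phi(0)=1$. Then $\Phi(z)=\prod(1-z^2/w_j^2)$ for an admissible sequence of density $a/\pi$.*

(iii) (See [13, Chapter II].) *If $(w_j)$ is admissible and has density $a/\pi$, then $\Pi(z)=\prod(1-z^2/w_j^2)$ satisfies*

$$t^{-1}\log|\Pi(tz)|\to a|\operatorname{Im}z|\quad\text{in }L^1_{\rm loc}(\mathbb C)\text{ as }t\to\infty,$$

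*and $\log|\Pi(z)|\le a|\operatorname{Im}z|+o(|z|)$. If the $w_j$ are real, the convergence is locally uniform off $\mathbb R$.*

(iv) (Beurling and Malliavin [3]; see [11, Chapters IX and X].) *For an admissible sequence, $\pi D^*$ is the infimum of the $a$ for which a nonzero measure on $[-a,a]$ has a Fourier transform vanishing at all $\pm w_j$, with multiplicities.*

We record two consequences for $R<\infty$.

First, for every $\varepsilon>0$ there is a function $\Phi_\varepsilon$ as in (ii), of type $R+\varepsilon$, whose zeros include all the $\pm\lambda_j$. To obtain it, take the even or odd part of an annihilating measure on $[-R-\varepsilon,R+\varepsilon]$, divide its transform by a monomial, and multiply by a suitable $\cos cz$. Hence $(\lambda_j)$ is admissible, and a subsequence of density $r/\pi$ has $r\le R$. Also $R=\pi D^*$, because a zero at the origin can be supplied by smoothing and differentiating.

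Second, for $D<D^*$ we may require in (2.1) that

$$h_k/s_k\to0. \tag{2.2}$$

Indeed, start from intervals for a slightly larger $D$. If (2.2) fails, pass to a subsequence with $h_k\ge cs_k$. Remove from $I_k$ the part to the left of $\varepsilon(s_k+h_k)$, which contains only $O(\varepsilon h_k)$ points. Cut the rest into $\lceil\sqrt k\rceil$ equal pieces and keep the fullest. Its relative length is comparable to $k^{-1/2}$, so (2.1) and (2.2) hold if $\varepsilon$ is small.

**Example 2.3.** Let $g(t)=\sum c_j\cos\lambda_jt$, where $c_j\neq0$, $\sum|c_j|<\infty$, and the $\lambda_j$ are distinct positive numbers forming an admissible sequence with $D^*<\infty$. Taking Bohr means shows that $T(g)$ is the closed span of the $e^{\pm i\lambda_jt}$. The spectrum is exactly $\{\pm\lambda_j\}$, because any superfluous zero of the transform of an annihilating measure can be divided out.

A triangle wave of period $p$ therefore has $r=R=p/4$. For arbitrary $0\le r\le R<\infty$ with $R>0$, choose a set $S\subset\mathbb N$ of density $r/R$ that contains all integers in the intervals $[2^k,2^k(1+k^{-1/2}))$. The real analytic periodic function

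$$g(t)=\sum_{j\in S}2^{-j}\cos(\pi jt/R)$$

has $R(g)=R$, and its spectrum has density $r/\pi$.

We now turn to the geometry.

**Definition 2.4.** Let $\ell\ge0$. A nonempty compact convex set $L$ is an *$\ell$-body* if for every $\omega\in\mathbf S^{d-1}$ there is $x\in L$ with

$$x\cdot\omega=H_L(\omega),\qquad x-\ell\omega\in L. \tag{2.3}$$

For any compact convex $L$, the directions for which (2.3) can be satisfied form a closed set. A body of constant width $\ell$ is an $\ell$-body, because its two support points for $\pm\omega$ differ by $\ell\omega$. A triangle is not an $\ell$-body for any $\ell>0$.

**Lemma 2.5.** *Put $k(y)=\ell|y|-H_L(-y)$. Then $L$ is an $\ell$-body if and only if*

$$k(y+y')\le k(y)+H_L(y')\quad\text{for all }y,y'\in\mathbb R^d. \tag{2.4}$$

**Proof.** Since $k$ is Lipschitz, (2.4) says that $\nabla k\in L$ almost everywhere. For almost every $\omega$, the support point $x=\nabla H_L(\omega)$ is unique and $\nabla k(-\omega)=x-\ell\omega$. The remaining directions follow by closedness. $\square$

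**Proposition 2.6.** *Every $\ell$-body in the plane contains a body of constant width $\ell$.*

**Proof.** Write $H=H_L$. For a unit vector $e$, set

$$H_e(y)=\inf_{t\ge0}\{H(y-te)+tk(e)\}.$$

By (2.4), this is a sublinear function with $k\le H_e\le H$ and $H_e(e)=k(e)$.

Regard functions on the unit circle as functions of the angle $\theta$, and call $w$ odd if $w(\theta+\pi)=-w(\theta)$. Put $u_+=H-\ell/2$ and $u_-=k-\ell/2$, so that $u_-(\theta)=-u_+(\theta+\pi)$. Define a sublinear functional on $L^1\times L^1$ by

$$p(v,w)=\int\max(u_-v,u_+v)\,d\theta+\frac\ell2\int|w|\,d\theta.$$

We claim that $p(w''+w,w)\ge0$ for every odd trigonometric polynomial $w$.

After adding a small generic first harmonic, we may assume that the zeros $\theta_j$ of $w$ are simple. Put $b_j=u_-(\theta_j)w'(\theta_j)$ if $w'(\theta_j)>0$, and $b_j=u_+(\theta_j)w'(\theta_j)$ otherwise. Consider the arc between consecutive zeros $\theta_j$ and $\theta_{j+1}$, and let $e$ be the unit vector with angle $\theta_j$.

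- If $w>0$ on the arc, take $\psi=H_e-\ell/2$. Then $\psi''+\psi\ge-\ell/2$ and $\psi(\theta_j)=u_-(\theta_j)$.
- If $w<0$ on the arc, take $\psi(\theta)=\ell/2-H_{-e}(\theta+\pi)$. Then $\psi''+\psi\le\ell/2$ and $\psi(\theta_j)=u_+(\theta_j)$.

In both cases $u_-\le\psi\le u_+$, and integration by parts over the arc gives

$$\int\psi\,(w''+w)=\int w\,(\psi''+\psi)+[\psi w']_{\theta_j}^{\theta_{j+1}}\ge-\frac\ell2\int|w|+b_{j+1}-b_j.$$

Summing around the circle proves the claim.

By the Hahn–Banach theorem, some linear functional dominated by $p$ vanishes on all pairs $(w''+w,w)$. Thus there are bounded functions $\phi,\chi$ with $u_-\le\phi\le u_+$ and $|\chi|\le\ell/2$ such that $\int\phi\,(w''+w)=\int\chi w$ for all these $w$. Replacing $\phi$ and $\chi$ by their odd parts preserves the bounds and gives $\phi''+\phi=\chi$. Hence $\ell/2+\phi$ is the support function of a body of constant width $\ell$, and it does not exceed $H$. $\square$

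**Example 2.7.** In high dimensions, an $\ell$-body can be much thinner than a body of constant width $\ell$. Let $\rho=2d^{1/4}$ and $A=\rho^4/4$. Write $x=x^+-x^-$ for the coordinatewise positive and negative parts, and set

$$L=\{x:|x^+|^2+A|x^-|^2\le\rho^2\}.$$

At a boundary point, put $a=|x^+|$, $b=|x^-|$ and $N=(a^2+A^2b^2)^{1/2}\ge\rho$. The outer unit normal $\omega$ satisfies

$$x-\omega=(1-1/N)x^++(A/N-1)x^-.$$

If $A\le N$, this point lies in $L$. Otherwise its coordinates are nonnegative and its squared norm is at most $a^2-a^2/N+1$. This is at most $\rho^2$ when $Ab^2\ge1$. It is also at most $\rho^2$ when $Ab^2<1$, since then $N^2\le\rho^2+A\le(\rho^2-1)^2\le a^4$. So $L$ is a $1$-body.

If $L$ contains the ball with centre $c$ and radius $t$, then every $c_j\ge t-2/\rho$ and $|c|\le\rho$. Hence $t\le3d^{-1/4}$. By Jung's theorem, on the other hand, every body of constant width $1$ contains a ball of radius $1-2^{-1/2}$.

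## 3. Annihilators and their Radon transforms

In this section $R<\infty$. For $\zeta=\xi+i\eta\in\mathbb C^d$, let $z$ denote either square root of $\zeta^2=\sum\zeta_j^2$. An even entire function of $z$ is an entire function of $\zeta$. If $z\ne0$, we can write

$$\zeta=z\theta,\qquad\theta=\omega\cosh\tau+ie\sinh\tau,\qquad\tau\ge0, \tag{3.1}$$

with real orthonormal vectors $\omega,e$. The pair $(z,\theta)$ is unique up to sign. We have $|z|\le|\zeta|$ and

$$\omega\cdot\eta=\cosh\tau\operatorname{Im}z,\qquad|\eta|^2=(\operatorname{Im}z)^2+|z|^2\sinh^2\tau. \tag{3.2}$$

We put $\tau=\infty$ when $z=0$.

We abbreviate plurisubharmonic to psh and use two standard facts [6].

- A sequence of psh functions that is locally uniformly bounded above either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $u$. Along that subsequence, $\limsup u_k(\zeta_k)\le u(\zeta)$ whenever $\zeta_k\to\zeta$ (Hartogs' lemma).
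- If $v\not\equiv-\infty$ is psh and $v\le C|\eta|$, then $v^\#(\eta)=\sup_\xi v(\xi+i\eta)$ is finite and convex, by the three lines theorem.

An *annihilator* will mean a nonzero $\mu\in C_c^\infty(\mathbb R^d)$ for which $\hat\mu(\zeta)/J(z)$ is entire.

**Lemma 3.1.** *Let $g\in C^m(\mathbb R)$ and let $\Omega$ be open. Then $\Sigma(g)$ fails to be dense in $C^m(\Omega)$ if and only if some annihilator is supported in $\Omega$.*

**Proof.** The space $\Sigma(g)$ is translation invariant. By the Hahn–Banach theorem and mollification, it fails to be dense exactly when it is orthogonal to a nonzero $\mu\in C_c^\infty(\Omega)$.

Let $\mu_\omega$ be the Radon transform of $\mu$ in the direction $\omega$, so that $\hat\mu_\omega(w)=\hat\mu(w\omega)$. Orthogonality means that every $\mu_\omega$ annihilates $T(g)$. By Lemma 2.2(i), this means that every function $w\mapsto\hat\mu(w\omega)$ vanishes on the spectrum.

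In that case, the entire function $s\mapsto\hat\mu(\lambda_j(\omega\cos s+e\sin s))$ vanishes for real $s$, and hence at $s=i\tau$. By (3.1), $\hat\mu$ vanishes on the smooth quadric $\zeta^2=\lambda_j^2$, so it is divisible by $\zeta^2-\lambda_j^2$. Repeating this for multiple points shows that $\hat\mu/J$ is entire.

Conversely, if $\mu$ is an annihilator and $N$ is the multiplicity of $0$ in the spectrum, then $\Delta^N\mu$ is nonzero and orthogonal to $\Sigma(g)$. $\square$

Until the end of Proposition 3.5, fix an annihilator $\mu$ with $\|\mu\|_1\le1$. Let $K$ be the convex hull of its support, and put $H=H_K$ and $F=\hat\mu$. Then

$$\log|F(\zeta)|\le H(\eta). \tag{3.3}$$

Call $\omega$ *regular* if $\max\operatorname{supp}\mu_\omega=H(\omega)$. For such $\omega$, the Paley–Wiener theorem gives $\limsup_{t\to\infty}t^{-1}\log|F(it\omega)|=H(\omega)$.

The next lemma is a form of the local support theorem for the Radon transform [18].

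**Lemma 3.2.** *The regular directions are dense.*

**Proof.** For $\varepsilon>0$, the set of $\omega$ for which $\mu_\omega$ vanishes on $(H(\omega)-\varepsilon,\infty)$ is closed. By Baire's theorem, it suffices to show that it has no interior point $\omega_0$.

Suppose that it has one. Let $\phi$ be smooth and zero on $(-\infty,H(\omega_0)-\varepsilon/2]$. Then $\int\phi(y\cdot x)\mu(x)\,dx=0$ for all $y\in\mathbb R^d$ near $\omega_0$. Apply this to the iterated primitives of $\phi$ and differentiate in $y$. It follows that all moments of $\phi(\omega_0\cdot x)\mu(x)$ vanish. This function is therefore zero for every such $\phi$, contrary to the definition of $H$. $\square$

**Lemma 3.3.** *Suppose that a subsequence of $(\lambda_j)$ has density $r/\pi$. Then $K=L+r\mathbf B$ for a compact convex set $L$, and*

$$\log|F(\zeta)|\le H_L(\eta)+r|\operatorname{Im}z|+o(|\zeta|). \tag{3.4}$$

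**Proof.** Let $J_0$ be the product formed from the subsequence, and put $V=F/J_0(z)$. By Lemma 2.2(iii), the psh functions $t^{-1}\log|J_0(tz)|$ of $\zeta$ converge to $r|\operatorname{Im}z|$ in $L^1_{\rm loc}$ off the cone $\zeta^2=0$. By compactness they converge in $L^1_{\rm loc}(\mathbb C^d)$.

By (3.3) and the sub-mean value inequality, the functions $t^{-1}\log|V(t\zeta)|$ are locally uniformly bounded above as $t\to\infty$. The upper regularization $v$ of their upper limit is psh and positively homogeneous, and

$$v(\zeta)\le H(\eta)-r|\operatorname{Im}z|. \tag{3.5}$$

For regular $\omega$, the upper bound on $J_0$ gives $v(i\omega)\ge H(\omega)-r$.

Fix real $\xi,\eta$. In the upper half-plane, $v(\xi+w\eta)\le H(\eta)\operatorname{Im}w$. At $w=it$, (3.5) improves this bound to $t(H(\eta)-r|\eta|)+o(t)$. The Phragmén–Lindelöf theorem, applied in the two quadrants and then in the half-plane, yields

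$$v(\xi+i\eta)\le H(\eta)-r|\eta|.$$

By Lemma 3.2, the convex function $v^\#$ therefore equals $H-r|\cdot|$. It is the support function of a set $L$ with $K=L+r\mathbf B$. Hartogs' lemma gives $\log|V|\le H_L(\eta)+o(|\zeta|)$, and (3.4) follows. $\square$

The following lemma is a variant of Beurling's minimum principle [2].

**Lemma 3.4.** *Let $\omega$ be regular, and put $E(w)=H(\omega)\operatorname{Im}w-\log|F(w\omega)|$ for $\operatorname{Im}w>0$. Let $I_k=[s_k,s_k+h_k)$ be disjoint intervals satisfying $s_k\to\infty$ and (2.2). Set*

$$p_k=h_k^{-1}\min\{E(w):|w-s_k-ih_k|\le h_k/2\}.$$

*Then $\sum_{p_k>\varepsilon}(h_k/s_k)^2<\infty$ for every $\varepsilon>0$.*

**Proof.** Since $\omega$ is regular, the Nevanlinna representation of $E\ge0$ has no linear term:

$$E(w)=\frac1\pi\int\frac{\operatorname{Im}w}{|w-t|^2}\log\frac1{|F(t\omega)|}\,dt+\sum_\alpha\log\left|\frac{w-\bar\alpha}{w-\alpha}\right|.$$

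Here $\alpha$ runs over the zeros of $F(w\omega)$ in the upper half-plane. The positive measure

$$\sigma=-\log|F(t\omega)|\,dt+\sum_\alpha(\operatorname{Im}\alpha)\delta_\alpha$$

satisfies $\int(1+|w|^2)^{-1}d\sigma<\infty$. Averaging the representation over the disc in the definition of $p_k$ gives

$$p_k\le C\int\frac{d\sigma(w)}{h_k^2+|w-s_k|^2}.$$

The contribution of $|w-s_k|>s_k/10$ tends to zero by dominated convergence. Decompose the remaining region dyadically. If $k$ is large and $p_k>\varepsilon$, there is an integer $j\ge0$ such that the closed disc $B_k$ with centre $s_k$ and radius $2^jh_k\le s_k/5$ satisfies

$$\sigma(B_k)\ge c\varepsilon\,2^{3j/2}h_k^2.$$

Take finitely many such indices with the same $j$, and select disjoint discs greedily in order of decreasing radius. Each index $k'$ is then assigned to a selected $k$ with $h_{k'}\le h_k$ and $I_{k'}\subset3B_k$. The intervals are disjoint, so the indices assigned to $k$ satisfy

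$$\sum_{k'}\frac{h_{k'}^2}{s_{k'}^2}\le C\,\frac{2^jh_k^2}{s_k^2}\le\frac{C2^{-j/2}}\varepsilon\int_{B_k}\frac{d\sigma}{1+|w|^2}.$$

Sum over the selected discs and then over $j$. $\square$

**Proposition 3.5.** *The set $L$ in Lemma 3.3 is a $2(R-r)$-body.*

**Proof.** We may assume that $R>r$. It suffices to verify (2.3) for a regular direction $\omega$. Fix $0<a<R$ and set

$$M(\eta)=H_L(\eta)+r|\omega\cdot\eta|,$$

so that $M(\omega)=H(\omega)$.

*Step 1: a limit function.* Choose intervals satisfying (2.1) and (2.2) for the full sequence $(\lambda_j)$, with $D=a/\pi$. Put

$$q_k=h_k^{-2}\sum_{\lambda_j^*\in I_k}|\lambda_j-\lambda_j^*|.$$

Since $|\lambda-\lambda^*|\le(\lambda^*)^2|\operatorname{Im}(1/\lambda)|$, we have $\sum q_k(h_k/s_k)^2<\infty$. By (2.1) and Lemma 3.4, we may pass to a subsequence along which $p_k\to0$ and $q_k\to0$. Define

$$u_k(\zeta)=h_k^{-1}\log|F(s_k\omega+h_k\zeta)|\le H(\eta).$$

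There are points $w_k$ with $|w_k-i|\le1/2$ and $u_k(w_k\omega)=H(\omega)\operatorname{Im}w_k-p_k$. Hence a subsequence converges in $L^1_{\rm loc}$ to a psh function $u\le H(\eta)$. By Hartogs' lemma, $u(w\omega)=H(\omega)\operatorname{Im}w$ at a limit point of the $w_k$. The maximum principle then gives

$$u(w\omega)=M(\omega)\operatorname{Im}w\quad\text{for }\operatorname{Im}w>0. \tag{3.6}$$

*Step 2: $u\le M(\eta)$.* Fix real $\xi,\eta$ and a small $\delta>0$. On the half-disc $|w|\le\delta$, $\operatorname{Im}w\ge0$, consider the subharmonic function

$$S_k(w)=s_k^{-1}\log|F(s_k(\omega+w\eta)+h_k\xi)|-M(\eta)\operatorname{Im}w.$$

It is nonpositive on the diameter, by (3.3). At the argument of $F$ we can take

$$z=s_k\bigl(1+w\,\omega\cdot\eta+O(\delta^2)+o(1)\bigr).$$

So (3.4) gives $S_k\le C\delta^2+o(1)$ on the semicircle. The harmonic measure of the semicircle at $ih_k/s_k$ is at most $Ch_k/(\delta s_k)$. Therefore

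$$u_k(\xi+i\eta)-M(\eta)=\frac{s_k}{h_k}S_k(ih_k/s_k)\le C\delta+o(1).$$

Let $k\to\infty$ and then $\delta\to0$.

*Step 3: the zeros persist in the limit.* Among the $j$ with $\lambda_j^*\in I_k$, at most $\sqrt{q_k}\,h_k$ have $|\lambda_j-\lambda_j^*|>\sqrt{q_k}\,h_k$. Hence there is a positive measure

$$\nu_k\le h_k^{-1}\sum_j\delta_{(\lambda_j-s_k)/h_k}$$

of mass $a/\pi-\sqrt{q_k}$, supported within $\sqrt{q_k}$ of $[0,1]$. We may assume that $\nu_k$ converges weakly to a measure $\nu$ on $[0,1]$ of mass $a/\pi$.

With the principal square root, the functions

$$z_k(\zeta)=h_k^{-1}\Bigl(\sqrt{(s_k\omega+h_k\zeta)^2}-s_k\Bigr)$$

converge locally uniformly to $\omega\cdot\zeta$. Since $F/J$ is entire, $u_k-\int\log|z_k-w|\,d\nu_k(w)$ is psh on any fixed ball for large $k$. Passing to the limit in $L^1_{\rm loc}$, we obtain

$$u(\zeta)=\int\log|\omega\cdot\zeta-s|\,d\nu(s)+\text{a psh function}. \tag{3.7}$$

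*Step 4: a second magnification.* By (3.6) and upper semicontinuity, $u(s\omega)=0$ for real $s$. Jensen's formula on the line $\mathbb C\omega$, together with (3.7), gives $\nu([s-t,s+t])\le Ct$. Thus $\nu$ has a bounded density, and there is a Lebesgue point $s$ at which this density is at least $a/\pi$.

The functions $t^{-1}u(s\omega+t\zeta)$ satisfy (3.6) and are bounded above by $M(\eta)$. By Hartogs' lemma, a subsequential limit $u_0$ as $t\to0$ has the same two properties. The Riesz measure of $a|\operatorname{Im}w|$ is $(a/\pi)\,ds$, so (3.7) shows that

$$v=u_0-a|\omega\cdot\eta|$$

is psh. Consequently $v^\#(\eta)+a|\omega\cdot\eta|\le M(\eta)$, with equality on the positive ray through $\omega$.

Let $p$ be a subgradient of $v^\#$ at $\omega$. Since $v^\#$ is linear on that ray,

$$p\cdot\eta+a|\omega\cdot\eta|\le M(\eta)\quad\text{for all }\eta,\qquad p\cdot\omega+a=M(\omega).$$

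These points $p$ remain in a bounded set as $a\to R$, so the same relations hold for some $p$ with $a=R$. They say that $p\pm(R-r)\omega\in L$ and that $p+(R-r)\omega$ is a support point of $L$ for $\omega$. $\square$

We now construct annihilators. The weight in the next lemma follows the irregular function $\log|Q(z)|$ near the real space, while its growth is governed by a body that need not contain a ball of radius $\rho$.

**Lemma 3.6.** *Let $\rho,\varepsilon>0$, and let $Q(z)=\prod(1-z^2/w_j^2)$, where the $w_j$ are positive and have density $\rho/\pi$. Let $L$ be a convex body, with $0$ in its interior, whose support function agrees on $\mathbf S^{d-1}$ with a real polynomial $P$. Suppose that, for every $\omega$ and its support point $x$, the balls of radius $\varepsilon$ centred at $x-\varepsilon\omega$ and at $x-2\rho\omega$ lie in $L$.*

*Then there are a continuous psh function $\varphi$ on $\mathbb C^d$ and constants $c,C>0$ such that*

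$$\varphi(\zeta)\le H_L(\eta)+o(|\zeta|), \tag{3.8}$$

$$\varphi(\zeta)\le\max\{\log|Q(z)|,-c|\zeta|\}+C\log(2+|\zeta|)\quad\text{for }|\eta|\le1. \tag{3.9}$$

**Proof.** *Step 1: the inner weight.* For $z\ne0$, define

$$\psi(\zeta)=\max\operatorname{Im}\bigl[z(P(\theta)-\rho)\bigr],\qquad U=\psi+\rho|\operatorname{Im}z|,$$

where the maximum is over the two representations $\zeta=z\theta$. The function $\psi$ is continuous, psh and positively homogeneous. We claim that, for some $\delta,c>0$,

$$U\le H_L(\eta)-c\tau^2|z|\quad\text{if }\tau\le\delta,\qquad U=H_L(\eta)\quad\text{if }\tau=0. \tag{3.10}$$

Fix one representation (3.1), and let $x$ be the support point for $\omega$. Put $\omega_s=\omega\cos s+e\sin s$. The trigonometric polynomial $P(\omega_s)-x\cdot\omega_s$ vanishes at $s=0$. By the first ball condition, it is at least $\varepsilon(1-\cos s)$ for real $s$. Expanding at $0$ and substituting $s=i\tau$ gives, uniformly in $\omega$ and $e$,

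$$P(\theta)=x\cdot\theta-\kappa(\cosh\tau-1)+O(\tau^3),\qquad\varepsilon\le\kappa\le C.$$

If $\operatorname{Im}z\ge0$, the contribution of this representation to $U$ is

$$\begin{aligned}\operatorname{Im}[zP(\theta)]&\le(x-\varepsilon\omega)\cdot\eta+\varepsilon\operatorname{Im}z+C\tau^3|z|\\&\le H_L(\eta)-\varepsilon(|\eta|-\operatorname{Im}z)+C\tau^3|z|.\end{aligned}$$

By (3.2), $|\eta|-|\operatorname{Im}z|\ge\tau^2|z|/4$ for $\tau\le1$.

If $\operatorname{Im}z\le0$, the second ball condition bounds the contribution by

$$\begin{aligned}\operatorname{Im}[z(P(\theta)-2\rho)]&\le(x-2\rho\omega)\cdot\eta+C\tau^2|z|\\&\le H_L(\eta)-\varepsilon|\eta|+C\tau^2|z|,\end{aligned}$$

and $|\eta|\ge\tau|z|$. This proves the inequality in (3.10). At $\tau=0$, the representation with $\operatorname{Im}z\ge0$ gives equality.

*Step 2: the outer weight.* Put

$$G(\zeta)=\bigl(|\eta|^2+(\operatorname{Im}z)^2\bigr)^{1/2}.$$

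Where $z\ne0$, this is locally the pullback of $|\operatorname{Im}Z|$ under the holomorphic immersion $Z=(\zeta,z)$. It is therefore psh there, and by continuity it is psh everywhere.

At a point with $\operatorname{Im}Z\ne0$, the Levi form of $|\operatorname{Im}Z|$ has kernel $\mathbb C\operatorname{Im}Z$. This kernel is tangent to the cone $\zeta^2=z^2$ only if $\zeta\cdot\eta=z\operatorname{Im}z$. Taking imaginary parts and using (3.2), we see that this forces $\tau=0$. Thus $G$ is smooth and strictly psh wherever $0<\tau<\infty$.

Let $\Gamma=\{\zeta\ne0:|\xi|/4\le|\eta|\le|\xi|/2\}$. Choose a smooth function $0\le\chi\le1$ on $\mathbb C^d\setminus\{0\}$, homogeneous of degree zero, that equals $1$ for $|\eta|\le|\xi|/4$ and $0$ for $|\eta|\ge|\xi|/2$. Near the support of $\chi$, the function $|\operatorname{Re}z|$ is pluriharmonic and comparable to $|\zeta|$. Define

$$W=(1-\alpha)H_L(\eta)+\beta G-\gamma\chi|\operatorname{Re}z|.$$

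All terms are continuous and positively homogeneous. By compactness, we can choose the positive constants in the following order.

1. Choose $\alpha<1$ so that $(1-\alpha)H_L(\eta)>U$ on $\{\tau=\delta\}$. This is possible by (3.10).
2. Choose $\beta$ so that $\beta G\le\frac\alpha2H_L(\eta)$. Then $W\le(1-\frac\alpha2)H_L(\eta)$.
3. Choose $0<\delta'<\delta$ so that $U>(1-\frac\alpha2)H_L(\eta)$ and $\operatorname{Im}z\ne0$ on $\Gamma'=\Gamma\cap\{\tau\le\delta'\}$. This is possible by the equality in (3.10).
4. Choose $\gamma$ so small that $W>U$ on $\{\tau=\delta\}$ and $\beta G-\gamma\chi|\operatorname{Re}z|$ is strictly psh at every point of $\Gamma\cap\{\tau\ge\delta'\}$.

Off $\Gamma$, the last term of $W$ is pluriharmonic. Hence $W$ is psh near every nonzero point outside $\Gamma'$.

*Step 3: gluing.* Set

$$\varphi_0=\begin{cases}\max\{W,\ \psi+\log|Q(z)|\},&\tau\le\delta,\\W,&\tau>\delta.\end{cases}$$

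By Lemma 2.2(iii), $\psi+\log|Q(z)|\le U+o(|\zeta|)$. On $\Gamma'$, where $|\operatorname{Im}z|\ge c|z|$, the difference between $\psi+\log|Q(z)|$ and $U$ is $o(|\zeta|)$ in absolute value.

Hence there is $T$ such that, for $|\zeta|\ge T$, the first entry of the maximum is strictly larger on $\{\tau=\delta\}$ and the second is strictly larger on $\Gamma'$. It follows that $\varphi_0$ is continuous and psh there.

For large $|\zeta|$, the function $\varphi_0$ satisfies (3.8) by (3.10). It also satisfies (3.9), because for $|\eta|\le1$ we have $\psi\le C$ and $W\le C-c|\zeta|$.

It remains to fill in the ball. Take $A>\max|\varphi_0|$ on $T\le|\zeta|\le2T$, and put $\varphi_1=\varphi_0+3A\log(|\zeta|/2T)$. Define $\varphi=-A$ for $|\zeta|\le T$, $\varphi=\max(-A,\varphi_1)$ for $T\le|\zeta|\le2T$, and $\varphi=\varphi_1$ for $|\zeta|\ge2T$. This function has the required properties. $\square$

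**Proposition 3.7.** *Suppose that $(\lambda_j)$ has density $r/\pi$ and that $L_0$ is a $2(R-r)$-body. Then every neighbourhood of $L_0+r\mathbf B$ supports an annihilator.*

**Proof.** Fix $\varepsilon>0$. Average $H_{L_0}(Ay)$ over $A\in SO(d)$ with probability density proportional to $(d+\operatorname{tr}A)^N$. For large $N$, the result is the support function of a set $L_1$ within Hausdorff distance $\varepsilon$ of $L_0$. By Lemma 2.5, $L_1$ is a $2(R-r)$-body. The rotates of its support function span a finite-dimensional space, so on the sphere this function is a polynomial.

Translate so that $0\in L_1$, and put

$$L=L_1+2\varepsilon\mathbf B,\qquad\rho=R-r+\varepsilon.$$

If $x$ is the support point of $L$ for $\omega$, then $x-2\varepsilon\omega$ and $x-2\rho\omega$ both lie in $L_1$. So $L$ satisfies the hypotheses of Lemma 3.6 with balls of radius $2\varepsilon$.

Write $\Phi_\varepsilon=J\prod(1-z^2/w_j^2)$. The sequence $(w_j)$ is admissible and has density $\rho/\pi$. Its points outside any sector around the positive axis have density zero, so $(w_j^*)$ also has density $\rho/\pi$. Let

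$$Q(z)=\prod\bigl(1-z^2/(w_j^*)^2\bigr).$$

For real $t$ we have $|1\pm t/w^*|\le|1\pm t/w|$, and the omitted factors have modulus at least $1$. Thus $JQ$ is bounded on $\mathbb R$. Being of exponential type, it is bounded on $|\operatorname{Im}z|\le1$.

Let $\varphi$ be given by Lemma 3.6. Hörmander's theorem [5, Theorem 4.4.4] provides, for any continuous psh $\varphi$, an entire function $V\not\equiv0$ with

$$\int_{\mathbb C^d}|V|^2e^{-2\varphi}(1+|\zeta|^2)^{-3d}<\infty.$$

By (3.8) and Lemma 2.2(iii),

$$\varphi+\log|J(z)|\le H_L(\eta)+r|\eta|+o(|\zeta|).$$

For $|\eta|\le1$ we have $|\operatorname{Im}z|\le1$, so $JQ$ is bounded and $\log|J(z)|\le o(|\zeta|)$. There (3.9) gives $\varphi+\log|J(z)|\le C\log(2+|\zeta|)$.

Apply the mean value inequality on unit balls to $F=J(z)V$. It shows that $F$ has polynomial growth on $\mathbb R^d$ and that

$$\log|F|\le H_{L+r\mathbf B}(\eta)+o(|\zeta|).$$

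Multiply $F$ by the transform of a mollifier supported in $\varepsilon\mathbf B$. The product decreases rapidly on $\mathbb R^d$. By the Phragmén–Lindelöf theorem on the lines $\xi+\mathbb C\eta$, it is bounded by $C\exp H_{L+(r+\varepsilon)\mathbf B}(\eta)$. By the Paley–Wiener–Schwartz theorem, it is the transform of an annihilator supported in $L_0+(r+4\varepsilon)\mathbf B$. $\square$

## 4. Approximation theorems

Let $0\le m\le\infty$, let $g\in C^m(\mathbb R)$, and let $\Omega\subset\mathbb R^d$ be a nonempty open convex set, not necessarily bounded. Density of $\Sigma(g)$ in $C^m(\Omega)$ means that the sums (1.1) approximate every $f\in C^m(\Omega)$, together with its derivatives up to order $m$, uniformly on each compact subset of $\Omega$.

**Theorem 4.1.** *Suppose that $R=R(g)<\infty$ and that $(\lambda_j)$ has density $r/\pi$. The following statements are equivalent:*

(1) *$\Sigma(g)$ is dense in $C^m(\Omega)$;*

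(2) *there is no $2(R-r)$-body $L$ with $L+r\mathbf B\subset\Omega$.*

**Proof.** If (1) fails, Lemma 3.1 provides an annihilator supported in $\Omega$. The convex hull of its support lies in $\Omega$. By Lemma 3.3 and Proposition 3.5, this hull has the form excluded in (2). If (2) fails, Proposition 3.7 and Lemma 3.1 show that (1) fails. $\square$

The next theorem makes no assumption on the spectrum.

**Theorem 4.2.** (i) *If $R=\infty$, or if $\Omega$ contains no $2R$-body, then $\Sigma(g)$ is dense in $C^m(\Omega)$.*

(ii) *If $R<\infty$ and $\Omega$ contains a closed ball of radius $R$, then $\Sigma(g)$ is not dense in $C^m(\Omega)$.*

*For a centrally symmetric $\Omega$, one of these two cases always applies. For every $0<R<\infty$, there is a real analytic periodic $g$ for which the converse of* (i) *holds for all $\Omega$, and another for which the converse of* (ii) *holds for all $\Omega$.*

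**Proof.** If $R=\infty$, every Radon transform of a test function orthogonal to $\Sigma(g)$ vanishes, so the function is zero. For $R<\infty$, statement (i) follows from Lemma 3.1 and Proposition 3.5, applied with the empty subsequence.

For (ii), note that $|\Phi_\varepsilon(z)|\le Ce^{(R+\varepsilon)|\eta|}$ by (3.2). So $\Phi_\varepsilon(z)$ is the transform of a distribution supported in $(R+\varepsilon)\mathbf B$. Mollify it, translate it into $\Omega$, and apply Lemma 3.1.

If $\Omega=-\Omega$ contains a $2R$-body $L$, then it contains $\frac12(L-L)\supset R\mathbf B$. The last assertion follows from Theorem 4.1 and Example 2.3, with $r=0$ and with $r=R$. $\square$

**Theorem 4.3.** *Let $d=2$ and $0<R<\infty$, and let $\varrho$ be the inradius of $\Omega$.*

(i) *If $(\lambda_j)$ has density $r/\pi$, then $\Sigma(g)$ is dense in $C^m(\Omega)$ if and only if $\Omega$ contains no set $L+r\mathbf B$ with $L$ of constant width $2(R-r)$.*

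(ii) *For every $g$, density holds if $\varrho\le(2-2/\sqrt3)R$ and fails if $\varrho>R$. Neither constant can be improved.*

**Proof.** Statement (i) combines Theorem 4.1 with Proposition 2.6.

By Jung's theorem, a planar body of constant width $\ell$ lies in a disc of radius $\ell/\sqrt3$. It therefore contains the concentric disc of radius $(1-1/\sqrt3)\ell$. The two assertions in (ii) now follow from Theorem 4.2 and Proposition 2.6.

The Reuleaux triangle of width $2R$ has inradius $(2-2/\sqrt3)R$, and for $r=0$ density fails on each of its convex neighbourhoods. For $r=R$, density holds on the open disc of radius $R$. $\square$

**Example 4.4.** Let $\Omega$ be an open equilateral triangle of inradius $\varrho$. A Reuleaux triangle of width $\ell$ has support value $(1-1/\sqrt3)\ell$ in three directions at angles $2\pi/3$. Under the hypothesis of Theorem 4.3(i), density therefore holds exactly when

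$$\varrho\le r+\Bigl(2-\frac2{\sqrt3}\Bigr)(R-r).$$

As $r$ runs from $0$ to $R$, the threshold runs from $0.845\ldots R$ to $R$. Reduction to one variable proves density only for $\varrho\le\frac23R$.

Finally, we state the result without reference to an activation function.

**Theorem 4.5.** *Let $0<\lambda_1<\lambda_2<\cdots$ tend to infinity, with density $r/\pi$ and Beurling–Malliavin density $R/\pi<\infty$. The following statements are equivalent:*

(1) *the plane waves $e^{i\lambda_j\omega\cdot x}$, $j\ge1$, $\omega\in\mathbf S^{d-1}$, span a dense subspace of $C^\infty(\Omega)$;*

(2) *a distribution with compact support in $\Omega$ is determined by its Fourier transform on the spheres $|\xi|=\lambda_j$;*

(3) *there is no $2(R-r)$-body $L$ with $L+r\mathbf B\subset\Omega$.*

**Proof.** Statements (1) and (2) are equivalent by the Hahn–Banach theorem. Take $g(t)=\sum2^{-j}\cos\lambda_jt$. By Example 2.3 and the proof of Lemma 3.1, statement (2) fails exactly when $\Omega$ supports an annihilator. Now apply Theorem 4.1. $\square$

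## 5. Discussion

The conditions in [8,9,15,17] guarantee approximation on all compact sets at once, and so concern the case $R=\infty$. The whole-space results in [14] allow scaling. Theorems 4.1–4.3 treat the remaining case for unscaled networks, in which the size and shape of the domain matter. By Lemma 3.1, approximating derivatives imposes no further restriction.

In one variable, the completeness radius depends only on the Beurling–Malliavin density. In several variables the ordinary density enters as well. A regularly distributed part of the spectrum forces a ball to be a Minkowski summand of the convex support of every annihilator. The excess $R-r$ comes from intervals that are short compared with their distance from the origin, and it forces only a normal segment in each direction.

The difference grows with the dimension. By Example 2.7, an activation function with $r=0$ fails on every convex neighbourhood of a certain body of inradius at most $6Rd^{-1/4}$. One with $r=R$ succeeds on every convex domain of inradius at most $R$.

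Some special cases follow quickly from classical results and are not claimed as new. These are the case $R=\infty$, the case of centrally symmetric domains, and that of an arithmetic progression, which follows from division and the Titchmarsh–Lions support theorem. Rescaled limits of $\log|\hat\mu|$, and the special role of the complex multiples of real vectors, are studied by Hörmander and Sigurdsson [7]. Cohen [4] used psh weights and Hörmander's theorem to extend the Beurling–Malliavin *multiplier* theorem to several variables. To our knowledge, the normal chord condition, its necessity and sufficiency, and its reduction to constant width in the plane are new.

Theorem 4.5 also applies to the inverse source problem for the Helmholtz equation. The far field of a source at wave number $\lambda$ is a multiple of its Fourier transform on $|\xi|=\lambda$. Uniqueness is known when the wave numbers have an accumulation point [1]. For a discrete set of wave numbers with a density, the theorem gives the exact condition under which every source compactly supported in $\Omega$ is determined.

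Two cases for convex sets remain open here. If the spectrum has no density and $\Omega$ is not centrally symmetric, we obtain the sharp bounds of Theorem 4.2 but no exact criterion. For approximation up to the boundary of a compact convex body, Theorem 4.1 decides every dilate except the critical one. At that size the answer dep, already on the line, on finer properties of the spectrum.
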